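# Full Surplus Extraction from Partially Leaked Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Haghpanah, Hartline and Kleinberg (2021) consider a seller who knows that the buyers' correlated values follow one of $m$ distributions, which span a linear space of dimension $d$. They show that $m-d+1$ samples allow her to extract the full surplus, provided that the buyers see none of them. We ask how many samples she needs if each buyer may have seen up to $\ell$ of them, and she does not know which. The tight bound is $(\ell+1)(m-d+2)-1$. With one sample fewer, no positive fraction of the surplus can be guaranteed, which strengthens the earlier lower bound even for $\ell=0$. Every fixed pattern of linear dependencies among the distributions has its own all-or-nothing threshold. This threshold is $\sigma\ell+O(1)$, where $1/\sigma$ is the Seshadri constant of the distributions, viewed as points of a projective space.

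## 1 Introduction

The auction of Crémer and McLean (1988) leaves buyers with correlated values no rent, but it is tailored to one distribution. Fu et al. (2021) show that a finite list of candidate distributions and a few samples from the true one are enough. Their mechanism uses side payments that depend on the samples, and buyers accept these payments as lotteries because they have not seen the samples. The same paper shows that if participation must be attractive for every realization of the samples, then no bounded number of samples suffices, even with two candidates.

Real data lie between these two cases. Samples come from past auctions or market studies, and a buyer may have attended one of the auctions or bought one of the studies. The seller may be confident that nobody has seen much of her data without knowing which part anybody has seen. This paper asks how much of the data can leak before surplus extraction fails.

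We let the seller have $k$ samples, and require each buyer to be willing to participate after seeing any $\ell$ or fewer of them. The two cases above are $\ell=0$ and $\ell=k$.

Our first result, Theorem 1, is that
$$k\ \ge\ (\ell+1)(m-d+2)-1$$
is the exact condition for full extraction on all Crémer–McLean sets of $m$ distributions that span a space of dimension $d$. For linearly independent distributions it reads $k\ge2\ell+1$, so a majority of the samples must remain hidden. Below the bound, the seller can be held to an arbitrarily small fraction of the surplus.

Theorem 2 refines this result. Fix the *shape* of the set, meaning the linear dependencies among its members. The best fraction of the surplus that can be guaranteed on all sets of that shape is either zero or one. It is one exactly when each candidate can be separated from the others by a polynomial of degree at most $k$ whose derivatives of orders $1,\dots,\ell$ vanish at all candidates. Derivatives appear because a leaked sample moves the buyer's belief about that sample away from the true distribution, and his expected payment must not respond.

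Theorem 3 determines the threshold of every shape up to an additive constant. Let $\sigma$ be the supremum, over algebraic curves, of the number of candidates on the curve (counted with multiplicity) divided by its degree. The threshold lies between
$$\sigma\ell+1\qquad\text{and}\qquad\sigma\ell+(\sigma-1)(d-1).$$
So the seller can tolerate the leak of a fraction $1/\sigma$ of a large data set, and no more. With two buyers and full support, this holds for each individual set of distributions, if extraction is required for all numerical values of the types.

The number $1/\sigma$ is known in algebraic geometry as the multipoint Seshadri constant. It never exceeds $1/2$, and for generic shapes it equals $1/2$ exactly when $m\le2^{d-1}$. It can also be irrational. By the recent proof of Nagata's conjecture, it is $1/\sqrt m$ for generic shapes with $d=3$ and $m\ge10$.

### 1.1 Related Works

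The closest work is Fu et al. (2021). We use their model and their class of second-price auctions with sample-dependent side payments. We also borrow their product of linear forms for the upper bound, and the idea of perturbing an equal-revenue distribution for the lower bound. Their lower bound for $k\le m-d$ rules out only exact extraction. Albert, Conitzer and Stone (2017) obtain revenue limitations for infinite sequences of distributions that converge to independence, whereas our hard sets have a prescribed finite size and shape.

Parreiras (2005) and Bikhchandani (2010) show that extraction can fail when buyers have, or can acquire, additional information about their rivals. Lopomo, Rigotti and Shannon (2022) study extraction when each type has a set of possible beliefs. These papers do not involve samples. Feng, Hartline and Li (2021) and Tang, Tao and Wang (2026) study pricing with a sample that is entirely hidden from the buyer. We know of no earlier study of surplus extraction with partially hidden samples.

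The mathematical tools are mostly classical. The correspondence between statistics and polynomials goes back to Halmos (1946), and its form with derivatives is the blossoming principle of spline theory (Ramshaw, 1989). Our requirement is an analogue, for expectations under several distributions at once, of the resilient functions of Chor et al. (1985). The degree bound in Lemma 2 also follows from the interpolation bound of Nagel and Trok (2020). The relation between Seshadri constants and interpolation of derivatives is due to Demailly (1992); see also Cutkosky, Ein and Lazarsfeld (2001). Our contribution is to show that this interpolation problem decides, in both directions, what the seller can earn.

## 2 The Setting

A seller has one item and faces $n$ buyers. The value of buyer $i$ lies in a finite set $V_i\subset(0,\infty)$, and $V=\prod_iV_i$. The profile $v$ is drawn from an unknown member of a set $\mathcal F=\{D^1,\dots,D^m\}$ of $m\ge2$ distinct distributions. We regard distributions as vectors in $\mathbb R^V$. The *span* of $\mathcal F$ is the dimension $d$ of the linear space that they generate.

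The seller has samples $s=(s^1,\dots,s^k)\in V^k$ from the true distribution, independent of each other and of $v$. We write $\mathbb E_j$ for expectation when that distribution is $D^j$. For $L\subseteq\{1,\dots,k\}$ and $z\in V^L$, conditioning on $s_L=z$ means fixing those samples and drawing everything else as before.

A mechanism specifies allocation probabilities $x_i(v,s)$, with $\sum_ix_i\le1$, and payments $p_i(v,s)\in\mathbb R$. Let $u_i=v_ix_i-p_i$. The mechanism is dominant strategy incentive compatible (DSIC) if
$$u_i(v,s)\ge v_ix_i(v_i',v_{-i},s)-p_i(v_i',v_{-i},s)\quad\text{for all }i,v,v_i',s.$$

**Definition 1.** A mechanism is *$\ell$-feasible* if it is DSIC and
$$\mathbb E_j[u_i(v,s)\mid v_i,\ s_L=z]\ge0\tag{1}$$
for all $i,j,v_i$, all $L$ with $|L|\le\ell$, and all $z\in V^L$. It *extracts a fraction $\delta$* of the surplus if $\mathbb E_j[\sum_ip_i]\ge\delta\,\mathbb E_j[\max_iv_i]$ for every $j$. *Full extraction* is the case $\delta=1$.

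Different buyers may see different samples, and may choose them adaptively. Our lower bounds use distributions with full support, so it does not matter whether (1) is imposed on realizations of probability zero.

Revenue equals welfare minus the buyers' utilities. Hence, if an $\ell$-feasible mechanism extracts the full surplus and $D^j$ has full support, then the allocation is efficient at every $(v,s)$ and all constraints (1) for $D^j$ are equalities.

**Definition 2.** The set $\mathcal F$ is a *Crémer–McLean set* if, for every $i$ and $j$, each $v_i$ has positive probability under $D^j$ and the beliefs $\{D^j(\cdot\mid v_i)\}_{v_i\in V_i}$ are linearly independent.

Let $u_i^{SPA}(v)$ be the utility of buyer $i$ in a second-price auction. For a Crémer–McLean set, linear independence gives side payments $q_i^j:V_{-i}\to\mathbb R$ with
$$\mathbb E_j[q_i^j(v_{-i})\mid v_i]=\mathbb E_j[u_i^{SPA}(v)\mid v_i]\quad\text{for all }v_i.\tag{2}$$
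These are the payments of Crémer and McLean (1988) for the known distribution $D^j$.

## 3 Why a Majority of the Samples Must Be Hidden

We start with two distributions, where both bounds have short explanations.

**Example 1.** Let $\{D^1,D^2\}$ be a Crémer–McLean set. Choose $y:V\to\mathbb R$ with mean $+1$ under $D^1$ and mean $-1$ under $D^2$. Consider a second-price auction with side payments
$$\frac{1+Y(s)}2\,q_i^1(v_{-i})+\frac{1-Y(s)}2\,q_i^2(v_{-i}).$$
Without leaks, $Y=y(s^1)$ extracts the full surplus. Averaging $y$ over many samples reduces the effect of a leak on the expectation of $Y$, but never removes it.

Instead, take $k=2\ell+1$. Let $\mathrm{Maj}$ be the multilinear polynomial that agrees with the majority function on $\{-1,1\}^k$, and put $Y=\mathrm{Maj}(y(s^1),\dots,y(s^k))$. For $\ell=1$,
$$\mathrm{Maj}(y_1,y_2,y_3)=\tfrac12(y_1+y_2+y_3-y_1y_2y_3).$$
Under $D^1$, taking the expectation over the unseen samples replaces at least $\ell+1$ arguments by $+1$. The remaining multilinear polynomial equals $1$ at all vertices of the cube, so it is identically $1$. Under $D^2$ it is identically $-1$. Whatever a buyer has seen, his expected utility is therefore zero.

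With fewer samples, the samples are of no help for full extraction.

**Proposition 1.** *Let $D^1,D^2$ have full support and let $k\le2\ell$. If an $\ell$-feasible mechanism extracts the full surplus on $\{D^1,D^2\}$, then so does a mechanism that uses no samples.*

*Proof.* Split the sample positions into two groups of size at most $\ell$. Fill the first with independent draws from $D^1$ and the second with independent draws from $D^2$, and average the mechanism over these draws. The result uses no samples, is efficient, and is DSIC.

Conditional on the second group, a buyer's interim utility under $D^1$ is the left side of a constraint (1) for $D^1$, which is zero. Conditioning on the first group gives the same conclusion for $D^2$. ∎

## 4 The Informational Cost of Leaks

We now state the main results, beginning with the worst case.

**Theorem 1.** *Let $2\le d\le m$, $\ell\ge0$, and $k^*=(\ell+1)(m-d+2)-1$.*

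1. *If $k\ge k^*$, every Crémer–McLean set of size $m$ and span $d$ admits an $\ell$-feasible mechanism that extracts the full surplus.*
2. *If $k<k^*$, then for every $\delta>0$ there is such a set on which no $\ell$-feasible mechanism extracts a fraction $\delta$ of the surplus.*

The size and span record only how many linear dependencies the distributions satisfy. The next definition records the dependencies themselves. Write $N=d-1$.

**Definition 3.** A *shape* is a tuple $\Theta=(\theta_1,\dots,\theta_m)$ of distinct points that affinely span $\mathbb R^N$. The set $\mathcal F$ *has shape* $\Theta$ if there is an injective affine map $\theta\mapsto D_\theta$ from $\mathbb R^N$ to $\mathbb R^V$ with $D_{\theta_j}=D^j$ for all $j$.

Every set of span $d$ has a shape, which is unique up to an affine change of coordinates. The coordinates of each $D_\theta$ sum to one.

**Definition 4.** A polynomial is *$\ell$-flat* at a point if all its partial derivatives of orders $1,\dots,\ell$ vanish there. An *$\ell$-selector* for $\theta_j$ is a polynomial that is $\ell$-flat at every point of $\Theta$, equals $1$ at $\theta_j$, and equals $0$ at the other points. Let $K(\Theta,\ell)$ be the least $k$ such that every $\theta_j$ has an $\ell$-selector of degree at most $k$.

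**Theorem 2.** *Fix a shape $\Theta$ and $\ell\ge0$.*

1. *If $k\ge K(\Theta,\ell)$, every Crémer–McLean set of shape $\Theta$ admits an $\ell$-feasible mechanism that extracts the full surplus.*
2. *If $k<K(\Theta,\ell)$, then for every $\delta>0$ there is a Crémer–McLean set of shape $\Theta$, with two buyers and full support, on which no $\ell$-feasible mechanism extracts a fraction $\delta$ of the surplus.*

For an irreducible algebraic curve $C\subseteq\mathbb C^N$, let $\mu_j(C)$ be its multiplicity at $\theta_j$, which is zero if $\theta_j\notin C$. Define
$$\sigma(C)=\frac{\sum_j\mu_j(C)}{\deg C},\qquad\sigma(\Theta)=\sup_C\sigma(C).$$
The reciprocal of $\sigma(\Theta)$ is the multipoint Seshadri constant of $\Theta$ in $\mathbb P^N$. A line through two of the points shows that $\sigma(\Theta)\ge2$.

**Theorem 3.** *For every shape $\Theta$ and every $\ell\ge0$, with $\sigma=\sigma(\Theta)$,*
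$$\sigma\ell+1\ \le\ K(\Theta,\ell)\ \le\ \sigma\ell+(\sigma-1)(d-1).$$

Both bounds are attained. Linearly independent distributions have $\sigma=2$ and $K=2\ell+1$. Distributions on a line have $\sigma=m$ and $K=m\ell+m-1$.

Sections 4.1–4.3 prove Theorem 2, and Section 4.4 deduces Theorem 1. Section 4.5 proves Theorem 3, and Section 4.6 computes examples.

### 4.1 Leaks and Derivatives

To a function $\phi:V^k\to\mathbb R$ we associate the polynomial
$$P_\phi(y)=\sum_{s\in V^k}\phi(s)\,y(s^1)\cdots y(s^k),\qquad y\in\mathbb R^V.$$
For a distribution $D$, we have $P_\phi(D)=\mathbb E_D[\phi]$. By the product rule, the derivative in directions $h_1,\dots,h_t\in\mathbb R^V$ is
$$\partial_{h_1}\cdots\partial_{h_t}P_\phi(D)=\sum_{r_1,\dots,r_t}\ \sum_{z\in V^t}h_1(z_1)\cdots h_t(z_t)\,\mathbb E_D[\phi\mid s^{r_1}=z_1,\dots,s^{r_t}=z_t],\tag{3}$$
where $r_1,\dots,r_t$ range over distinct sample positions. So expectations conditional on $t$ samples determine the derivatives of order $t$. The next lemma gives a converse.

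**Lemma 1.** *Let $f$ be a polynomial of degree at most $k$ on $\mathbb R^V$. There is $\phi:V^k\to\mathbb R$ such that, for every distribution $D$ at which $f$ is $\ell$-flat,*
$$\mathbb E_D[\phi\mid s_L=z]=f(D)\quad\text{for all }|L|\le\ell\text{ and }z\in V^L.$$

*Proof.* Multiply the monomials of $f$ by powers of $\sum_vy(v)$ to obtain a homogeneous polynomial $P$ of degree $k$. It agrees with $f$ on the hyperplane $\sum_vy(v)=1$. Let $\Phi$ be the symmetric multilinear form with $\Phi(y,\dots,y)=P(y)$. Set $\phi(s)=\Phi(e_{s^1},\dots,e_{s^k})$, where $e_v$ is the point mass at $v$.

For $r\in L$, write $e_{z_r}=D+h_r$. Expanding by multilinearity gives
$$\mathbb E_D[\phi\mid s_L=z]=\Phi\big((D+h_r)_{r\in L},D,\dots,D\big)=\sum_{R\subseteq L}\frac{(k-|R|)!}{k!}\Big(\prod_{r\in R}\partial_{h_r}\Big)P(D).$$
Each $h_r$ is parallel to the hyperplane, so we may replace $P$ by $f$. By flatness, only the term $R=\emptyset$ remains. ∎

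### 4.2 The Upper Bound

*Proof of Theorem 2, part 1.* Let $f_1,\dots,f_m$ be $\ell$-selectors of degree at most $k$. Let $\pi:\mathbb R^V\to\mathbb R^N$ be an affine left inverse of $\theta\mapsto D_\theta$. Lemma 1, applied to $f_t\circ\pi$, gives functions $\phi_t$ with
$$\mathbb E_j[\phi_t\mid s_L=z]=\mathbf 1\{t=j\}\quad\text{whenever }|L|\le\ell.\tag{4}$$
Run a second-price auction and charge buyer $i$ the side payment
$$q_i(v_{-i},s)=\sum_{t=1}^m\phi_t(s)\,q_i^t(v_{-i}).$$
This payment does not depend on his report, so the mechanism is DSIC. Since $s$ and $v$ are independent, (4) and (2) give
$$\mathbb E_j[q_i\mid v_i,s_L=z]=\mathbb E_j[q_i^j\mid v_i]=\mathbb E_j[u_i^{SPA}\mid v_i].$$
Thus (1) holds with equality. The allocation is efficient, so revenue equals the full surplus. ∎

### 4.3 The Lower Bound

Suppose that $k<K(\Theta,\ell)$. After renumbering and translating, $\theta_1=0$ has no $\ell$-selector of degree at most $k$. Consider the linear map
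$$J_{k,\ell}:f\longmapsto\big(\partial^\alpha f(\theta_j)\big)_{1\le j\le m,\ |\alpha|\le\ell}$$
on polynomials of degree at most $k$. Its image omits the unit vector indexed by $(j,\alpha)=(1,0)$. Some linear functional therefore vanishes on the image and equals one on that vector. This gives constants $\beta_{j,\alpha}$ such that
$$f(\theta_1)=\sum_{(j,\alpha)\ne(1,0),\ |\alpha|\le\ell}\beta_{j,\alpha}\,\partial^\alpha f(\theta_j)\quad\text{whenever }\deg f\le k.\tag{5}$$

We build a set in which correlation is of order $\eta^2$ under $D^1$ and of order $\eta$ under the other distributions. Extraction under $D^1$ then calls for side bets of order $\eta^{-2}$. The identity (5) will confine them to order $\eta^{-1}$.

**Example 2.** Fix an integer $H>N$ with $\delta\ln H>3$. The two buyers have types $a,b\in\{1,\dots,H\}$, with values $a$ and $b/(H+1)$. Let $g$ be the equal-revenue distribution, defined by $\sum_{a\ge h}g(a)=1/h$ for $1\le h\le H$.

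Choose an injective linear map $T:\mathbb R^N\to\mathbb R^H$ whose image consists of vectors with coordinate sum zero. Choose a linear function $\lambda$ with $|\lambda(\theta_j)|\ge2$ for all $j\ge2$. For $0<\eta<1$, define
$$D_\theta(a,b)=g(a)\Big[\frac1H+\eta\,(T\theta)_b+\eta\big(\eta+\lambda(\theta)\big)\big(\mathbf 1\{a=b\}-g(b)\big)\Big].$$
Put $D^j=D_{\theta_j}$ and $c_j=\eta+\lambda(\theta_j)$. Then $c_1=\eta$, and $|c_j|\ge1$ for $j\ge2$.

We check that this set has the required properties. The marginal of $a$ is $g$, and the marginal of $b$ is $1/H+\eta(T\theta)_b$. For small $\eta$, all entries of every $D^j$ are at least $\gamma=\min_ag(a)/(2H)$. The map $\theta\mapsto D_\theta$ is affine, and the second marginal shows that it is injective. So the $D^j$ are distributions with full support and shape $\Theta$.

Suppose that $\sum_a\xi_aD^j(\cdot\mid a)=0$. Summing over $b$ gives $\sum_a\xi_a=0$. The equation for each $b$ then reads $\eta c_j\xi_b=0$, so $\xi=0$. The square matrix $D^j$ is thus invertible, and the Crémer–McLean condition holds for both buyers.

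Finally, the full surplus under every $D^j$ is $\sum_{h=1}^H1/h>\ln H$.

*Proof of Theorem 2, part 2.* Take an $\ell$-feasible mechanism for Example 2. We may assume that its revenue is nonnegative under every $D^j$. We show that, for small $\eta$, its revenue under $D^1$ is at most $3$. Constants in $O(\cdot)$ depend on neither $\eta$ nor the mechanism.

*Step 1: conditional utilities are bounded.* Welfare is at most $H$, while revenue and buyer 2's expected utility are nonnegative. Hence $\mathbb E_j[u_1]\le H$. For fixed $L$ with $|L|\le\ell$, this expectation is an average of the nonnegative numbers $\mathbb E_j[u_1\mid a,s_L=z]$, each with weight at least $\gamma^{\ell+1}$. All these numbers therefore lie in $[0,B]$, where $B=H\gamma^{-\ell-1}$.

Let $\underline u(b,s)=u_1(1,b,s)$ be the utility of buyer 1's lowest type. The incentive constraints between types $h$ and $h+1$ give
$$x_1(h,b,s)\le u_1(h+1,b,s)-u_1(h,b,s)\le1.$$
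Summing over $h<a$ yields
$$\sum_{h<a}x_1(h,b,s)\le u_1(a,b,s)-\underline u(b,s)\le H.\tag{6}$$
It follows that
$$\big|\mathbb E_j[\underline u\mid a,s_L=z]\big|\le B.\tag{7}$$

*Step 2: the side bets are bounded.* Define
$$\psi(s)=\eta\Big(\underline u(1,s)-\sum_bg(b)\,\underline u(b,s)\Big).$$
By construction, $D^j(b\mid a=1)-D^j(b)=\eta c_j(\mathbf 1\{b=1\}-g(b))$. Therefore
$$c_j\,\mathbb E_j[\psi\mid s_L=z]=\mathbb E_j[\underline u\mid a=1,s_L=z]-\mathbb E_j[\underline u\mid s_L=z].\tag{8}$$
By (7), we get $|\mathbb E_j[\psi\mid s_L=z]|\le2B/|c_j|\le2B/\eta$.

Let $f(\theta)=P_\psi(D_\theta)$, a polynomial of degree at most $k$. Taking $L=\emptyset$ gives $|f(\theta_j)|\le2B$ for $j\ge2$. Each partial derivative of the affine map $\theta\mapsto D_\theta$ is $\eta$ times a fixed vector. So for every $j$ and $1\le|\alpha|\le\ell$, formula (3) gives
$$|\partial^\alpha f(\theta_j)|\le O(\eta^{|\alpha|})\cdot\frac{2B}\eta=O(1).$$
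All terms on the right side of (5) are now bounded, and hence $f(\theta_1)=O(1)$.

Apply (8) with $j=1$ and $L=\emptyset$. The participation constraint of type $a=1$ gives
$$\mathbb E_1[\underline u]=\mathbb E_1[u_1\mid a=1]-\eta f(\theta_1)\ge-O(\eta).\tag{9}$$

*Step 3: revenue is small.* By (6), $p_1\le r-\underline u$, where
$$r(a,b,s)=a\,x_1(a,b,s)-\sum_{h<a}x_1(h,b,s).$$
Note that $|r|\le H$. For $h<H$ we have $hg(h)=1/(h+1)=\sum_{a>h}g(a)$. Hence, for all $b$ and $s$,
$$\sum_ag(a)\,r(a,b,s)=x_1(H,b,s)\le1.$$
Since $D^1(a,b)=g(a)/H+O(\eta^2)$, we obtain $\mathbb E_1[r]\le1+O(\eta^2)$. Together with (9), this gives $\mathbb E_1[p_1]\le1+O(\eta)$.

Buyer 2's values are below one, so (1) implies $\mathbb E_1[p_2]<1$. For small $\eta$, revenue under $D^1$ is at most $3<\delta\ln H$. ∎

### 4.4 The Worst Shape

Theorem 1 follows from Theorem 2 and the next lemma.

**Lemma 2.** *The maximum of $K(\Theta,\ell)$ over shapes with $m$ points in $\mathbb R^{d-1}$ is $(\ell+1)(m-d+2)-1$.*

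*Proof.* Fix $j$ and extend $\theta_j$ to an affine basis of $d$ points of $\Theta$. Take the affine function that equals $1$ at $\theta_j$ and $0$ at the other basis points. For each of the remaining $m-d$ points, take an affine function that equals $0$ there and $1$ at $\theta_j$. The product $G$ of these functions has degree at most $m-d+1$, as in Fu et al. (2021).

Let $Q$ be the Taylor polynomial of degree $\ell$ of $G^{-(\ell+1)}$ at $\theta_j$. Then $G^{\ell+1}Q$ is an $\ell$-selector for $\theta_j$. Its degree is at most $(\ell+1)(m-d+1)+\ell$, which is the claimed bound.

For the converse, place $t=m-d+2$ points $\theta_1,\dots,\theta_t$ in this order on a line. Add $d-2$ points so that the whole tuple affinely spans $\mathbb R^{d-1}$. The restriction to the line of an $\ell$-selector for $\theta_1$ is a nonconstant polynomial in one variable. Its derivative vanishes to order at least $\ell$ at each of the $t$ points. By Rolle's theorem, it has $t-2$ further zeros between consecutive points among $\theta_2,\dots,\theta_t$. So the selector has degree at least $t\ell+t-1$. ∎

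### 4.5 The Fraction of the Samples That May Leak

We use Bézout's inequality in the following form. If a polynomial $G$ does not vanish identically on an irreducible curve $C$, then
$$\sum_j\operatorname{ord}_{\theta_j}(G)\,\mu_j(C)\le\deg G\cdot\deg C,\tag{10}$$
where $\operatorname{ord}$ is the order of vanishing. In particular, a curve through at most one point of $\Theta$ has $\sigma(C)\le1$. Only curves through two or more of the points matter for $\sigma(\Theta)$.

**Lemma 3.** *Let $f$ have degree at most $k$ and be $\ell$-flat at every point of $\Theta$. If $f$ is not constant on an irreducible curve $C$, then $k\ge\sigma(C)\ell+1$.*

*Proof.* Some first partial derivative $G$ of $f$ does not vanish identically on $C$. Otherwise $f$ would be constant on the smooth locus of $C$, which is connected and dense. The polynomial $G$ has degree at most $k-1$ and vanishes to order at least $\ell$ at every $\theta_j$. Apply (10). ∎

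The other direction is a version of Demailly's argument, which we give in Appendix A.1.

**Lemma 4.** *For any tuple $\Theta$ of at least two distinct points in $\mathbb R^N$, the map $J_{k,\ell}$ is surjective if $k+N+1>\sigma(\Theta)(\ell+N)$.*

*Proof of Theorem 3.* If $C$ contains two points of $\Theta$, a selector for either one is nonconstant on $C$. Lemma 3 gives the lower bound on taking the supremum over $C$.

If $J_{k,\ell}$ is surjective, selectors of degree at most $k$ exist. By Lemma 4 this holds for $k=\lfloor\sigma(\ell+N)\rfloor-N$, which is at most $\sigma\ell+(\sigma-1)N$. ∎

The hard sets in Theorem 2 are close to independence. With two buyers, the same rate governs exact extraction on every set with full support. By *relabeling* we mean changing the numerical values of the types, while keeping all probabilities and the order of each buyer's types.

**Proposition 2.** *Let $\mathcal F$ be any Crémer–McLean set with two buyers, full support, and shape $\Theta$. If $k<\sigma(\Theta)\ell+1$, then after some relabeling no $\ell$-feasible mechanism extracts the full surplus.*

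*Proof.* Choose a curve $C$ through two of the points, say $\theta_1$ and $\theta_2$, with $k<\sigma(C)\ell+1$.

Some buyer has different conditional beliefs under $D^1$ and $D^2$. Otherwise $D^1(v)/D^2(v)$ would be a function of $v_1$ alone and also of $v_2$ alone, forcing $D^1=D^2$. Call this buyer 1, and let $M^j$ be the matrix of his beliefs $D^j(v_2\mid v_1)$. The Crémer–McLean condition for both buyers makes each $M^j$ square and invertible.

Give buyer 2 values below one. Give buyer 1 an increasing vector $w$ of values above one such that $(M^1)^{-1}w\ne(M^2)^{-1}w$. This is possible because the admissible vectors form a nonempty open set and $M^1\ne M^2$.

Suppose that full extraction is possible. Buyer 1 always wins, so DSIC makes his payment a function $p_1(v_2,s)$ that ignores his report. The constraints (1) are equalities, and therefore
$$\mathbb E_j[p_1(b,s)\mid s_L=z]=\big((M^j)^{-1}w\big)_b$$
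for every fixed $b\in V_2$, every $j$, and all $|L|\le\ell$ and $z$.

Choose $b$ for which the right side differs between $j=1$ and $j=2$, and put $f(\theta)=P_{p_1(b,\cdot)}(D_\theta)$. The conditional expectations do not depend on $z$, and the partial derivatives of $D_\theta$ have coordinate sum zero. So (3) shows that $f$ is $\ell$-flat at every $\theta_j$. Since $f(\theta_1)\ne f(\theta_2)$, this contradicts Lemma 3. ∎

Thus, for each such set, the number of samples that allows full extraction under all relabelings obeys both bounds of Theorem 3.

### 4.6 Exponential Families and Generic Shapes

We end with computations, proved in the appendix. "Almost every" refers to Lebesgue measure on $(\mathbb R^{d-1})^m$.

**Proposition 3.**

1. *Let $D^j(v)\propto G(v)\,t_j^{\tau(v)}$, where $G>0$, the numbers $t_j>0$ are distinct, and $\tau$ maps $V$ onto $\{0,\dots,N\}$ with $1\le N<m$. Then $d=N+1$ and $\sigma=\max\{2,\ m/N\}$.*
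2. *For almost every shape, $m^{1/(d-1)}\le\sigma\le\lceil m^{1/(d-1)}\rceil$. In particular, $\sigma=2$ if and only if $m\le2^{d-1}$.*
3. *If $d=3$ and $m\ge10$, then $\sigma=\sqrt m$ for almost every shape.*

For example, take $100$ distributions of span three. The tolerable fraction of leaked samples is $1/99$ for the worst shape, $1/50$ for the exponential family, and $1/10$ for a generic shape.

For a single leak, the generic threshold can be found exactly.

**Proposition 4.** *For almost every shape, $K(\Theta,1)$ is the least $k\ge3$ with $\binom{k+d-1}{d-1}\ge md$, except that it is one larger when $(d,m)$ is $(3,5)$, $(5,7)$ or $(5,14)$.*

## 5 Discussion

Surplus extraction from samples survives substantial leakage. The seller needs to hold more data than any one buyer has seen, by a factor that depends only on the shape of the candidate set. This factor does not depend on how weak the correlation is or on how hard the candidates are to distinguish.

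The mechanism also tolerates manipulation. Equation (4) holds for every $z$, so its expected revenue is unchanged if up to $\ell$ samples are planted by someone who does not see the rest. This partly relaxes the assumption of Fu et al. (2021) that the samples cannot respond to the mechanism.

Our results keep their assumptions of risk neutrality, unbounded payments and dominant strategies, and they require a firm bound on the number of leaks. The lower bounds choose either the set within a shape or the values for a given set. An individual instance can be easier. With three buyers, for example, a buyer's beliefs under all candidates may be jointly linearly independent, and then no samples are needed to extract his surplus. We leave open the exact rate for a fixed instance with fixed values.

## References

Albert, M., V. Conitzer, and P. Stone (2017). Mechanism design with unknown correlated distributions: Can we learn optimal mechanisms? *AAMAS*.

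Alexander, J., and A. Hirschowitz (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry* 4.

Bauer, T., S. Di Rocco, B. Harbourne, M. Kapustka, A. Knutsen, W. Syzdek, and T. Szemberg (2009). A primer on Seshadri constants. *Contemporary Mathematics* 496. arXiv:0810.0728.

Bikhchandani, S. (2010). Information acquisition and full surplus extraction. *Journal of Economic Theory* 145.

Chor, B., O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky (1985). The bit extraction problem or t-resilient functions. *FOCS*.

Crémer, J., and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.

Cutkosky, S. D., L. Ein, and R. Lazarsfeld (2001). Positivity and complexity of ideal sheaves. *Mathematische Annalen* 321.

Demailly, J.-P. (1992). Singular Hermitian metrics on positive line bundles. *Lecture Notes in Mathematics* 1507.

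Feng, Y., J. Hartline, and Y. Li (2021). Revelation gap for pricing from samples. *STOC*.

Fu, H., N. Haghpanah, J. Hartline, and R. Kleinberg (2021). Full surplus extraction from samples. *Journal of Economic Theory* 193.

Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Lazarsfeld, R. (2004). *Positivity in Algebraic Geometry I*. Springer.

Lopomo, G., L. Rigotti, and C. Shannon (2022). Uncertainty and robustness of surplus extraction. *Journal of Economic Theory* 199.

Nagel, U., and B. Trok (2020). Segre's regularity bound for fat point schemes. *Annali della Scuola Normale Superiore di Pisa* 20.

OpenAI (2026). Nagata's conjecture for plane curves. Preprint, github.com/openai/math.

Parreiras, S. (2005). Correlated information, mechanism design and informational rents. *Journal of Economic Theory* 123.

Ramshaw, L. (1989). Blossoms are polar forms. *Computer Aided Geometric Design* 6.

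Tang, Z. G., Y. Tao, and S. Wang (2026). Pricing with an informed buyer. arXiv:2602.18038.

Tevelev, J. (2026). On OpenAI's proof of the Nagata conjecture. arXiv:2610.30050.

## A Missing Proofs

### A.1 Proof of Lemma 4

Write $\sigma=\sigma(\Theta)$. If $N=1$, then $\sigma=m$ and the hypothesis is $k\ge m(\ell+1)-1$. The claim is then Hermite interpolation.

Let $N\ge2$, and let $X$ be the blow-up of complex $\mathbb P^N$ at the points of $\Theta$. Let $A$ be the pullback of the hyperplane class and $Z$ the sum of the exceptional divisors. The canonical class is $K_X=-(N+1)A+(N-1)Z$.

The class $\sigma A-Z$ is nef. Indeed, its degree on the strict transform of a curve $C$ is $\sigma\deg C-\sum_j\mu_j(C)\ge0$, and its degree on a curve in an exceptional divisor is positive. The class $tA-Z$ is ample for all large $t$, and the sum of an ample class and a nef class is ample. Hence $tA-Z$ is ample for every $t>\sigma$.

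By hypothesis, $(k+N+1)A-(\ell+N)Z$ is therefore ample. Adding $K_X$ and applying the Kodaira vanishing theorem gives
$$H^1\big(X,\mathcal O_X(kA-(\ell+1)Z)\big)=0.$$
This group equals $H^1(\mathbb P^N,\mathcal I^{\ell+1}(k))$, where $\mathcal I$ is the ideal sheaf of the points (Lazarsfeld, 2004, Lemma 4.3.16). So the restriction map
$$H^0(\mathbb P^N,\mathcal O(k))\to H^0\big(\mathcal O(k)\otimes\mathcal O/\mathcal I^{\ell+1}\big)$$
is surjective. In affine coordinates, it is the complexification of $J_{k,\ell}$. The real map is then surjective as well. ∎

### A.2 Proof of Proposition 3

*Part 1.* In the basis $G\cdot\mathbf 1\{\tau=r\}$, $r=0,\dots,N$, the vector $D^j$ is proportional to $(1,t_j,\dots,t_j^N)$. So any $N+1$ of the points are affinely independent, and all lie on a rational normal curve of degree $N$. This curve and a line give $\sigma\ge\max\{2,m/N\}$.

Conversely, let $C$ be an irreducible curve whose affine span has dimension $r$. Any $r$ or fewer points of $C$ lie in a hyperplane that does not contain $C$. By (10), their multiplicities sum to at most $\deg C$.

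If $r<N$, the curve contains at most $r+1\le2r$ points of $\Theta$, so $\sigma(C)\le2$. If $r=N$, averaging over all $N$-element subsets of $\Theta$ gives $\sigma(C)\le m/N$.

*Part 2.* For $N=1$ we have $\sigma=m$. For $N\ge2$, the nef class $\sigma A-Z$ of Appendix A.1 has nonnegative top self-intersection $\sigma^N-m$. This gives the lower bound for every shape (Bauer et al., 2009, Proposition 2.1.1).

Let $t=\lceil m^{1/N}\rceil$, and let $\Theta_0$ consist of $m$ points of the grid $\{1,\dots,t\}^N$. On any irreducible curve, some coordinate $y$ is nonconstant. Applying (10) to $\prod_{a=1}^t(y-a)$ shows that $\sigma(\Theta_0)\le t$.

By Lemma 4, $J_{k,\ell}$ is surjective at $\Theta_0$ for $k=t(\ell+N)-N$. Some minor of full row size is thus a nonzero polynomial in $\Theta$. So for almost every $\Theta$ we have $K(\Theta,\ell)\le t(\ell+N)-N$, simultaneously for all $\ell$. Combining this with Theorem 3 and letting $\ell\to\infty$ gives $\sigma(\Theta)\le t$.

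*Part 3.* We use Nagata's conjecture, proved in the preprint OpenAI (2026); see Tevelev (2026) for an exposition. It states that for $m\ge10$, outside a countable union of proper subvarieties of $(\mathbb P^2)^m$, every plane curve satisfies $\sum_j\mu_j(C)<\sqrt m\,\deg C$.

The real points of this union have measure zero. Hence $\sigma\le\sqrt m$ almost everywhere, and part 2 gives equality. No other result in this paper depends on that preprint. ∎

### A.3 Proof of Proposition 4

We first show that, for almost every shape, selectors of degree at most $k$ exist only if $J_{k,\ell}$ is surjective. For fixed $k$ and $\ell$, surjectivity is determined by minors, so it holds either for almost every shape or for none. Suppose that it holds for none.

Fix $\Theta$. For $y\in\mathbb R^N$ with all $1+y\cdot\theta_j\ne0$, let $\Theta^y$ be the shape with points $\theta_j/(1+y\cdot\theta_j)$. Suppose that $K(\Theta^y,\ell)\le k$, and let $f_j$ be selectors for $\Theta^y$. Then $k\ge2\ell+1$ by Theorem 3, and
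$$(1+y\cdot\theta)^k\,f_j\Big(\frac\theta{1+y\cdot\theta}\Big)$$
is a polynomial in $\theta$ of degree at most $k$. Up to order $\ell$, it agrees with $(1+y\cdot\theta)^k$ at $\theta_j$ and with zero at the other points of $\Theta$.

As $y$ ranges over a set of positive measure, the polynomials $(1+y\cdot\theta)^k$ span all polynomials of degree at most $k$. If $K(\Theta^y,\ell)\le k$ held on such a set, $J_{k,\ell}$ would therefore be surjective at $\Theta$. Hence $K(\Theta^y,\ell)>k$ for almost every $y$.

By Fubini's theorem, there is one $y$ for which this inequality holds for almost every $\Theta$. The map $\Theta\mapsto\Theta^y$ is a diffeomorphism between open sets of full measure. So $K(\Theta,\ell)>k$ for almost every $\Theta$, as claimed.

Now take $\ell=1$, for which Theorem 3 gives $K\ge3$. The theorem of Alexander and Hirschowitz (1995) states that, for $k\ge3$ and general points, $J_{k,1}$ has rank
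$$\min\Big\{md,\ \binom{k+d-1}{d-1}\Big\}.$$
The only exceptions are $(d,k,m)=(3,4,5),(4,4,9),(5,3,7),(5,4,14)$, where the rank is smaller.

In the case $(4,4,9)$, surjectivity already fails because $35<36$. In the other three cases the two dimensions are equal, and the least degree that gives surjectivity rises by one. ∎
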